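# GRADIENT DESCENT RECOVERS EVERY FINITE GROUP FROM $n^{3/2}$ OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global minimizers of the HyperCube objective are known to complete the multiplication table of any group of order $n$ from $\mathcal O(n^{3/2}\sqrt{\log n})$ random entries. The objective is nonconvex, and whether gradient-based training reaches these minimizers was left open. We prove that it can, with fewer observations. We run plain gradient descent on the unmodified objective, with regularization weight at least one, a constant learning rate, and a one-hot initialization that depends neither on the group nor on the data. For every finite group, $(1+\varepsilon)n^{3/2}$ random entries suffice, with high probability, for convergence in polynomial time to the scaled regular representation, which is a global minimizer. The order $n^{3/2}$ is also necessary for this initialization. Both statements come from an exact criterion for arbitrary observation sets: the nonzero weights follow a deduction process on $3n$ vertices, and training succeeds exactly when that process is complete. For independent Gaussian initialization, we show that a bounded number of large gradient steps predicts every entry correctly. This takes $n^{13/7+\varepsilon}$ observations at the standard width and $n^{3/2+\varepsilon}$ observations at polynomial width.

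## 1 INTRODUCTION AND MOTIVATION

A theory of learning operation tables has two parts. It must show that the observations single out the correct rule among the minimizers of an objective, and it must show that training finds such a minimizer. For the HyperCube factorization (Huh, 2025), the first part was supplied by Anonymous (2027): after $\mathcal O(n^{3/2}\sqrt{\log n})$ random observations of a group table, every global minimizer predicts all $n^2$ products. That paper poses the second part as an open question.

The second part does not follow from the first. The objective is a polynomial of degree six in $3n^3$ variables. A minimizer contains every irreducible representation of an unknown, possibly non-abelian group, each with its correct multiplicity. Training has to assemble all of them from a vanishing fraction of the table.

We show that gradient descent does this without separating the irreducible representations. From a one-hot initialization, it builds the permutation matrices of the regular representation entry by entry. An entry becomes nonzero exactly when an observed product deduces it from two entries that are already nonzero. The regularizer then acts as a diffusion that equalizes their values. This reduces global convergence to a combinatorial property of the observations.

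### 1.1 Summary of results

All results hold for every finite group and every group isotope.

- **Exact convergence criterion.** From the one-hot initialization, gradient descent converges to the scaled regular representation if and only if the observation set *propagates* (Theorem 4). Every good mask and every column scaffold of Anonymous (2027) propagates, and convergence then takes polynomial time (Corollary 5).
- **Passive recovery by training.** With $(1+\varepsilon)n^{3/2}$ expected observations, gradient descent comes within $\xi$ of this global minimizer in $\mathcal O(n^4\log^2n+n\log(1/\xi))$ steps (Theorem 7). With $o(n^{3/2})$ observations, it leaves almost every unobserved score at zero forever (Theorem 8).
- **Gaussian initialization.** Three steps at width $n$ predict the whole table from $n^{13/7+\varepsilon}$ observations. At width $n^{\mathcal O(1/\varepsilon)}$, $\mathcal O(1/\varepsilon)$ steps do so from $n^{3/2+\varepsilon}$ observations (Theorem 9).

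**Scope.** Convergence is proved for $\lambda\ge1$, from the one-hot initialization and from an open neighborhood of it. For Gaussian initialization we prove that all predictions are correct, but not that the iterates converge to a minimizer.

## 2 RELATED WORK

**HyperCube.** Huh (2025) introduced the model, and Huh et al. (2025) classified its minimizers for fully observed group tables. Huh (2026) asked for recovery guarantees from partial observations. The closest work is Anonymous (2027), from which we take the sampled objective, the description of its minimum, and the relative-comparison graphs. The theorems in these papers concern global minimizers and do not analyze training.

**Learning group operations.** The task goes back to Power et al. (2022). Mohamadi et al. (2024) prove generalization from $\widetilde{\mathcal O}(n^{5/3})$ examples of modular addition for two-layer quadratic networks of near-maximal margin. He et al. (2026) analyze gradient flow for two-layer networks on arbitrary finite groups, with the complete table as training set. Balister et al. (2026) show that about $\frac13n\log n$ random entries determine a labeled group, without a claim about running time. We know of no published proof that gradient descent recovers general finite groups from a vanishing fraction of their tables.

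**Deduction processes and techniques.** Our propagation rule is the deduction step of coset enumeration (Todd & Coxeter, 1936). It is also a tripartite version of the triadic process of Korándi et al. (2016), who found the threshold $1/(2\sqrt n)$ for independent triangles. In our setting one observation switches on $n$ triangles at once, so their theorem does not apply. Reducing matrix dynamics to scalar dynamics through a structured initialization is familiar from Saxe et al. (2014), whose initialization is aligned with the data. Section 5 works in the regime of a few large steps, as in Ba et al. (2022), and uses the Gaussian moment calculus of free probability (Voiculescu, 1991).

## 3 PROBLEM SETTING

### 3.1 Completion task and objective

Let $G$ be a group of order $n\ge2$ with identity $e$. A *cell* $(a,b)\in G^2$ has row $a$, column $b$ and output $ab$. The learner sees the outputs on a *mask* $S\subseteq G^2$. A Bernoulli-$p$ mask contains each cell independently with probability $p$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $G$.

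The parameters $\Theta=(A_a,B_b,C_c)_{a,b,c\in G}$ are real $d\times d$ matrices, called *slices*. The width is $d=n$ except in Section 5. With $\delta_{abc}=\mathbf 1_{\{ab=c\}}$ and scores $T_{abc}=\frac1d\operatorname{Tr}(A_aB_bC_c)$, the objective is

$$
\mathcal J(\Theta)=\sum_{(a,b)\in S}\Big[\sum_{c}(\delta_{abc}-T_{abc})^2+\frac\lambda d\big(\|A_aB_b\|_F^2+\|B_bC_{ab}\|_F^2+\|C_{ab}A_a\|_F^2\big)\Big].
$$

Let $\rho(g)_{xy}=\mathbf 1_{\{y=xg\}}$ be the regular representation, and let $s\in(0,1)$ solve $s^3+2\lambda s=1$. The tuple $\Theta_*=(s\rho(a),s\rho(b),s\rho(c)^\top)$ has $T=s^3\delta$.

**Lemma 1** (Anonymous, 2027, Theorem 4 and its proof). *For $d=n$, $\lambda>0$ and every mask, $\Theta_*$ is a global minimizer. At every global minimizer and every $(a,b)\in S$, the matrices $A_a/s$, $B_b/s$, $C_{ab}/s$ are orthogonal with product $I$, and $T_{abc}=s^3\delta_{abc}$ for all $c$.*

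### 3.2 Gradient descent and initialization

We write gradient descent as $\Theta_{t+1}=\Theta_t-\frac{\eta d}{2}\nabla\mathcal J(\Theta_t)$. At width $n$, the choice $\eta=1/(4n)$ is learning rate $1/8$. A slice $X$ is updated to

$$
X^+=X+\eta\sum_{XYZ}\big[(YZ)^\top-\lambda(XYY^\top+Z^\top ZX)\big]-\eta{\sum_{XYZ}}'\,\frac{\operatorname{Tr}(XYZ)}d\,(YZ)^\top. \tag{1}
$$

The first sum runs over the cyclic rotations, beginning with $X$, of the words $A_aB_bC_{ab}$ with $(a,b)\in S$. The second runs over such rotations of $A_aB_bC_c$ with $(a,b)\in S$ and $c$ arbitrary.

Put $M=1/(2\lambda)$, pick any row label $o$, and let $E_{xy}$ denote the matrix units. The **one-hot initialization** is

$$
A_o=MI,\qquad A_a=ME_{oa}\quad(a\ne o),\qquad B_b=0,\qquad C_c=ME_{co}. \tag{2}
$$

It has $3n-1$ nonzero entries and uses the symbols only as indices.

### 3.3 Symmetries

Relabeling rows, columns and outputs independently permutes the slices and their coordinates. This preserves (1), the form of (2), and the law of a Gaussian initialization. Our results therefore extend to group isotopes. After the relabeling $a\mapsto o^{-1}a$, $c\mapsto o^{-1}c$, we may also assume $o=e$ in the analysis.

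## 4 CONVERGENCE AND SAMPLE COMPLEXITY

Throughout this section, $\lambda\ge1$, $0<\eta\le1/(4n)$, and $\Theta_0$ is given by (2).

### 4.1 Propagation

Consider the complete tripartite graph on three copies $U,V,W$ of $G$. The letters $u,v,w$ denote vertices of the respective parts, and $g_U,g_V$ denote copies of $g\in G$. The $3n^2$ edges index the nonzero entries of $\Theta_*$:

$$
uv\leftrightarrow (A_{u^{-1}v})_{uv},\qquad vw\leftrightarrow (B_{v^{-1}w})_{vw},\qquad wu\leftrightarrow (C_{u^{-1}w})_{wu}. \tag{3}
$$

The triangle $uvw$ *lies over* the cell $(u^{-1}v,v^{-1}w)$, and it is *observed* if that cell is in $S$. There are $n$ triangles over each cell. The nonzero entries of (2) form a spanning tree, the *seed tree*. It joins $e_U$ to all of $V\cup W$ and each other $u\in U$ to $u_V$.

**Definition 2** (Propagation). Let $\mathcal E_0$ be the edge set of the seed tree. Obtain $\mathcal E_{t+1}$ from $\mathcal E_t$ by adding the third edge of every observed triangle with two edges in $\mathcal E_t$. The mask *propagates* if every edge is eventually added.

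Seed edges have derivations of cost $0$. If $\{i,j,k\}$ is an observed triangle, derivations of $j$ and $k$ give a derivation of $i$ whose cost is one plus the sum of theirs. Let $\operatorname{cost}(i)$ be the least cost of a derivation of $i$, and let $L(S)=\max_i\operatorname{cost}(i)$.

Thus $S$ propagates exactly when $L(S)<\infty$, and then $\mathcal E_{L(S)}$ contains every edge. Adding observations cannot increase $L(S)$.

**Lemma 3** (Training performs propagation). *At every step, all entries outside (3) are zero. The remaining entries $x_i$ lie in $[0,M]$, and $x_i(t)>0$ if and only if $i\in\mathcal E_t$. Consequently $T_{abc}(\Theta_t)=0$ for $c\ne ab$, while $T_{a,b,ab}(\Theta_t)>0$ if and only if some triangle over $(a,b)$ has all its edges in $\mathcal E_t$.*

The proof is in Appendix A.1. The subspace (3) depends on the unknown group, but the initialization (2) lies in it for every group.

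### 4.2 Global convergence

**Theorem 4** (Exact convergence criterion). *For any mask $S$, the iterates converge to $\Theta_*$ if and only if $S$ propagates. In that case, with $L=L(S)$:*

1. *for every $t\ge L$, the output argmax is correct on all $n^2$ cells;*
2. *there is $t_0=\mathcal O\big(\lambda n^3\eta^{-1}L(L+\log(\lambda/\eta))\big)$ such that, entrywise,*

$$
\|\Theta_t-\Theta_*\|_\infty\le M\Big(1-\frac{\eta}{128\lambda}\Big)^{t-t_0}\qquad(t\ge t_0).
$$

*Proof sketch.* Truncate the weights at $2M/3$. One gradient step then dominates a doubly stochastic averaging step plus a nonnegative source. Once all weights are positive, the sum of their truncated logarithms increases by an inverse polynomial per step until every weight is at least $M/2$. This controls the time spent near saddle points. A maximum principle then contracts all weights to $s$. The full proof is in Appendices A.2 and A.3. □

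### 4.3 Good masks and active scaffolds

For $u\ne e$, let $K_u(S)$ be the bipartite graph on $V\cup W$ in which $vw$ is an edge when both $evw$ and $uvw$ are observed. Equivalently,

$$
(v,b)\in S\quad\text{and}\quad(u^{-1}v,b)\in S,\qquad b=v^{-1}w. \tag{4}
$$

These are the relative-comparison graphs of Anonymous (2027). That paper calls a mask *good* if all of them are connected and every row, column and output occurs in it.

An edge of $K_u$ has cost one, because two sides of $evw$ are seed edges. Following a path from $u_V$ therefore gives

$$
\operatorname{cost}(uq)\le2\operatorname{dist}_{K_u}(u_V,q)\qquad(q\in V\cup W). \tag{5}
$$

**Corollary 5** (Good masks are trainable). *Every good mask has $L(S)\le8n$. This includes every mask containing the full columns of $e$ and of a generating set. For such masks, fixed $\lambda$ and $\eta=1/(4n)$, error $\xi$ is reached in $\mathcal O(n^6+n\log(1/\xi))$ steps.*

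*Proof.* By (5), edges meeting $U$ cost at most $2(2n-1)$. Since every column occurs, each edge $vw$ lies in an observed triangle, so it costs at most $8n$. A full column $b$ puts all edges $(v,vb)$ in every $K_u$, which gives the second claim. Now apply Theorem 4. □

**Corollary 6** (Identifiability and stability). *If $S$ propagates, every global minimizer has $T=s^3\delta$ on $G^3$. Moreover, gradient descent converges to a global minimizer from every point of an open neighborhood of (2) in the full parameter space.*

The proof is in Appendix A.4. It shows that exact zeros in the initialization are not essential, but it does not bound the size of the neighborhood.

### 4.4 Passive Bernoulli recovery

**Theorem 7** (Recovery by gradient descent). *Fix $\varepsilon>0$, and let $S$ be a Bernoulli-$p$ mask with*

$$
\boxed{pn^2\ge(1+\varepsilon)\,n^{3/2}.}
$$

*With high probability, $L(S)=\mathcal O_\varepsilon(\log n)$. On this event, gradient descent predicts every cell correctly after $\mathcal O_\varepsilon(\log n)$ steps and converges to the global minimizer $\Theta_*$. With learning rate $1/8$, it reaches entrywise error $\xi$ in $\mathcal O_{\varepsilon,\lambda}(n^4\log^2n+n\log(1/\xi))$ steps.*

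*If $p\ge n^{-1/2+\varepsilon}$ with $\varepsilon\le1/25$, then $L(S)\le32\lceil1/\varepsilon\rceil+40$ with high probability.*

*Proof sketch.* At this density the comparison graphs need not be connected, but most contain a large tree of small height. For each pair $(v,w)$ there are many $u$ whose tree is adjacent to all of $u_V$, $v$ and $w$. One of these triangles $uvw$ is observed, which derives $vw$. Once every edge $vw$ is derived, four more rounds derive the rest. See Appendix B. □

By Corollary 6, the factor $\sqrt{\log n}$ in the earlier guarantee is also unnecessary for identifiability.

### 4.5 Why fewer observations do not suffice

**Theorem 8** (Converse). *There are absolute constants $\gamma_0,C>0$ with the following property. If $S$ is a Bernoulli-$p$ mask with $\gamma:=np^2\le\gamma_0$, then with probability at least $1-C\gamma$, at most $n$ unobserved cells ever receive a nonzero score.*

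*Proof sketch.* Propagation can leave the component of $u_V$ in $K_u$ only by using an edge that was deduced at a different vertex of $U$. A first-moment count shows that, with probability $1-\mathcal O(\gamma)$, no deduced edge can be used in this way. See Appendix C. □

## 5 GAUSSIAN INITIALIZATION

Derivations also drive training from an unstructured start. There they appear as words in the initial matrices that cancel to the identity.

**Theorem 9** (Exact prediction from Gaussian initialization). *Fix $\lambda>0$ and $0<\varepsilon\le1/25$, and put $k=32\lceil1/\varepsilon\rceil+40$. There is $C=C(\varepsilon,\lambda)$ with the following property. Let $S$ be a Bernoulli-$p$ mask. Initialize all entries independently from $\mathcal N(0,\sigma^2/d)$ with $0<\sigma\le n^{-C}$, and take $\eta=1/(\sigma\sqrt{np})$. With high probability, the output argmax is correct on all $n^2$ cells*

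1. *after three steps, if $d\ge n$ and $pn^2\ge n^{13/7+\varepsilon}$;*
2. *after $k$ steps, if $d\ge n^{2k}$ and $pn^2\ge n^{3/2+\varepsilon}$.*

The step size is matched to the initialization scale, so that the first step changes a slice by an amount comparable to its size. The resulting score margins are small.

*Proof sketch.* Up to a negligible error, each rescaled score is a nonnegative combination of traces of words in Gaussian matrices. At infinite width only freely trivial words contribute. An incorrect output admits no such word, while every derivation supplies one for the correct output. A moment bound shows that the finite-width error is at most $n^\varepsilon/d$ for all triples. See Appendix D. □

## 6 CONCLUSION

From a fixed sparse initialization, gradient descent on the HyperCube objective carries out a deduction process and then balances the weights it has deduced. It reaches the regular representation of any finite group in polynomial time from $(1+\varepsilon)n^{3/2}$ random observations, and this order is tight for that initialization.

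**Open questions.** *Other initializations:* does gradient descent from a Gaussian start converge to a global minimizer at these sample sizes? *Weak regularization:* does Theorem 4 hold for $\lambda<1$? The minimizers for different $\lambda$ are scalar multiples of one another, but the trajectories are not. *Sharp constant:* is $1$ the threshold constant for (2)? For $n\ge24$, the 95% thresholds measured by Anonymous (2027) lie between $0.83\,n^{3/2}$ and $1.08\,n^{3/2}$, although their training protocol differs from ours.

## REPRODUCIBILITY STATEMENT

Appendices A to D contain the remaining proofs. We report no new experiments, and the proofs have not been machine-checked.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Anonymous. Exact group recovery from subquadratic observations. Under review at ICLR, 2027.

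J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In *NeurIPS*, 2022.

P. Balister, F. Illingworth, A. Scott, and Y. Tamitegama. Reconstructing groups. arXiv:2612.23357, 2026.

J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

D. Huh. Discovering group structures via unitary representation learning. In *ICLR*, 2025.

D. Huh. Open problem: Separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.

D. Huh, L. Horesh, and H. Jeong. A differentiable measure of algebraic complexity: Provably exact discovery of group structures. arXiv:2511.23152, 2025.

D. Korándi, Y. Peled, and B. Sudakov. A random triadic process. *SIAM Journal on Discrete Mathematics*, 30(1):1–19, 2016.

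M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Why do you grok? A theoretical analysis on grokking modular addition. In *ICML*, 2024.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

C. E. I. Redelmeier. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *International Mathematics Research Notices*, 2014.

A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *ICLR*, 2014.

J. A. Todd and H. S. M. Coxeter. A practical method for enumerating cosets of a finite abstract group. *Proceedings of the Edinburgh Mathematical Society*, 5:26–34, 1936.

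D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae*, 104:201–220, 1991.

## A PROOFS OF THE CONVERGENCE RESULTS

### A.1 Reduction to edge weights

*Proof of Lemma 3.* Suppose $\Theta$ is supported on (3). Then $A_aB_bC_c$ is supported on the permutation matrix $\rho(abc^{-1})$, so $T_{abc}=0$ unless $c=ab$. The score $T_{a,b,ab}$ is the average of $x_ix_jx_k$ over the $n$ triangles $\{i,j,k\}$ over $(a,b)$.

Only rotations of the words $A_aB_bC_{ab}$ therefore contribute to (1). For these, $(YZ)^\top$ is supported on the permutation pattern of $X$, and $YY^\top$ and $Z^\top Z$ are diagonal. Hence $\Theta^+$ is again supported on (3), and

$$
x_i^+=x_i+\eta\sum_{\Delta=\{i,j,k\}}\big[\kappa_\Delta x_jx_k-\lambda x_i(x_j^2+x_k^2)\big]. \tag{A.1}
$$

The sum is over the at most $n$ observed triangles containing $i$, and $\kappa_\Delta=1-T_{a,b,ab}$ when $\Delta$ lies over $(a,b)$.

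Assume all weights lie in $[0,M]$. Since $M\le1/2$, we have $7/8\le\kappa_\Delta\le1$. Put

$$
P_{ii}=1-\eta\lambda\sum_{\Delta\ni i}(x_j^2+x_k^2),\qquad f_i=\sum_{\Delta\ni i}x_jx_k .
$$

Then $P_{ii}\ge1-\eta nM\ge7/8$ and $x_i^+=P_{ii}x_i+\eta\sum_\Delta\kappa_\Delta x_jx_k$. Using $\lambda M=1/2$,

$$
x_i^+\le P_{ii}M+\eta f_i=M-\frac\eta2\sum_{\Delta\ni i}(x_j-x_k)^2\le M .
$$

Also

$$
\tfrac78(x_i+\eta f_i)\le x_i^+\le x_i+\eta f_i. \tag{A.2}
$$

So the box $[0,M]$ is invariant. Moreover, $x_i^+>0$ exactly when $x_i>0$ or the other two edges of an observed triangle through $i$ are positive. Induction completes the proof. □

If $S$ does not propagate, some weight stays zero, so $\Theta_t\not\to\Theta_*$. If it does, Lemma 3 gives part 1 of Theorem 4. For the rest of this appendix, assume that $S$ propagates.

### A.2 Escape from small weights

**Lemma A.1** (Connectivity). *Call two edges adjacent if they lie in a common observed triangle. The resulting graph on all $3n^2$ edges is connected.*

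*Proof.* By induction on derivations, the endpoints of any edge $i$ are joined by a walk of seed edges in the component of $i$. That component thus contains the seed-tree path between the endpoints of $i$.

For an edge $vw$ this path is $v,e_U,w$. Hence all edges at $e_U$ lie in one component. For an edge $uw$ with $u\ne e$ the path is $u,u_V,e_U,w$, so the other seed edges lie in the same component. Every component contains a seed edge. □

**Lemma A.2** (Initial lower bound). *For every edge, $\log(M/x_i(L))=\mathcal O\big(L(L+\log(\lambda/\eta))\big)$.*

*Proof.* Put $\beta=(7/8)^L$. We show by induction on $c=\operatorname{cost}(i)$ that

$$
x_i(t)\ge(\beta M)^{c+1}(\beta\eta)^c\qquad(c\le t\le L).
$$

For $c=0$ this follows from (A.2). Otherwise, choose an observed triangle $\{i,j,k\}$ with $\operatorname{cost}(j)+\operatorname{cost}(k)=c-1$. At time $c-1$ we have $x_jx_k\ge(\beta M)^{c+1}(\beta\eta)^{c-1}$. By (A.2), $x_i(t)$ is at least $(7/8)^{t-c+1}\eta\ge\beta\eta$ times this product. □

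**Lemma A.3** (Escape). *For some $t_0$ as in Theorem 4, all weights lie in $[M/2,M]$ at all times $t\ge t_0$.*

*Proof.* **Comparison with averaging.** Put $\theta=2M/3$ and $\bar x_i=\min(x_i,\theta)$. For each observed triangle $\{i,j,k\}$ set $P_{ij}=\eta\lambda x_k^2$, and set all other off-diagonal entries to zero. Two edges lie in at most one triangle, so this is well defined. With the diagonal defined above, $P$ is symmetric and stochastic.

If $x_j\le x_k$, then $x_k^2\bar x_j\le Mx_jx_k$ and $x_j^2\bar x_k\le\theta x_jx_k$. Since $\lambda(M+\theta)=5/6$, it follows that

$$
(P\bar x)_i\le P_{ii}x_i+\tfrac56\eta f_i,\qquad\text{and hence}\qquad x_i^+\ge(P\bar x)_i+\tfrac1{24}\eta f_i. \tag{A.3}
$$

As $(P\bar x)_i\le\theta$, we get $\bar x^+\ge P\bar x$ entrywise. Thus both $\min_i\bar x_i$ and $\sum_i\bar x_i$ are nondecreasing. The sum starts at $(3n-1)\theta$, so at every time some weight is at least

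$$
\zeta:=\frac{\theta}{2n}=\frac1{6\lambda n}.
$$

**A weight that grows.** Consider a time $t\ge L$ at which some weight is below $M/2$. We claim that some observed triangle has smallest weight below $M/2$ and largest weight at least $\zeta$. If all weights are below $M/2$, take any observed triangle through an edge of maximal weight. Otherwise, Lemma A.1 gives a triangle with one weight below $M/2$ and another at least $M/2$.

Let $i$ be an edge of smallest weight in this triangle. Then $f_i\ge\zeta x_i>0$. Also $\eta f_i\le\eta nM^2\le M/8$, so $x_i^+<\theta$ by (A.2). Now (A.3) gives

$$
\frac{\bar x_i^+}{(P\bar x)_i}\ge1+\frac1{24}\cdot\frac{\eta f_i}{x_i+\eta f_i}\ge1+\frac1{24}\cdot\frac{\eta\zeta}{1+\eta\zeta}\ge1+\frac{\eta\zeta}{25}.
$$

**The potential.** Let $\Phi=\sum_j\log(\theta/\bar x_j)\ge0$. Since $P$ is doubly stochastic, Jensen's inequality gives $\sum_j\log(P\bar x)_j\ge\sum_j\log\bar x_j$. Therefore $\Phi$ falls by at least $\eta\zeta/50$ at each such time.

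By Lemma A.2, $\Phi=\mathcal O\big(n^2L(L+\log(\lambda/\eta))\big)$ at time $L$. This bounds the number of such times as claimed. Once the minimum reaches $M/2$, it stays at least $M/2$. □

### A.3 Linear convergence

Note that $s=M(1-s^3)$, so $7M/8\le s\le M$. Suppose all weights lie in $[M/2,M]$ and in $I_r=[s-r,\,s+r/2]$. At time $t_0$ this holds with $r=M$. Rewrite (A.1) as the convex combination

$$
x_i^+=P_{ii}x_i+\sum_{\Delta\ni i}\eta\lambda(x_j^2+x_k^2)\,y_\Delta,\qquad y_\Delta=M\kappa_\Delta\Big(1-\frac{(x_j-x_k)^2}{x_j^2+x_k^2}\Big).
$$

We show that $y_\Delta\in I_{15r/16}$.

The score $T=1-\kappa_\Delta$ lies between the cubes of the smallest and largest weights. We have $M\kappa_\Delta-s=M(s^3-T)$ and $3M^3\le3/8$, so

$$
-\tfrac3{16}r\le M\kappa_\Delta-s\le\tfrac38r.
$$

Next let $z=\max(x_j,x_k)$. Then $x_j^2+x_k^2\ge z^2+M^2/4\ge Mz$ and $|x_j-x_k|\le z/2$. Hence

$$
0\le M\kappa_\Delta\frac{(x_j-x_k)^2}{x_j^2+x_k^2}\le\tfrac12|x_j-x_k|\le\tfrac34r.
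$$

Thus $s-\frac{15}{16}r\le y_\Delta\le s+\frac38r$, as required.

By Lemma A.1, every edge lies in an observed triangle. The total coefficient of the $y_\Delta$ is therefore at least $\eta\lambda M^2/2=\eta/(8\lambda)$. So all new weights lie in $I_{r'}$ with $r'=(1-\eta/(128\lambda))r$. This proves Theorem 4. □

### A.4 Proof of Corollary 6

**Identifiability.** Divide the slices of a global minimizer by $s$. Every edge lies in an observed triangle, so every label occurs in $S$, and all slices are orthogonal by Lemma 1. Attach to each directed edge in (3) its whole slice, and attach the inverse to the reversed edge.

The product around an observed triangle is $I$. By induction on derivations, the matrix on any edge equals the product along the seed-tree path between its endpoints. So the product around every triangle is $I$, that is, $A_aB_b=C_{ab}^\top$ for all $a,b$. The score vector of a cell thus depends only on its output. Every output is observed, so Lemma 1 gives $T=s^3\delta$ for the original minimizer.

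**Stability.** The iteration is gradient descent with step $\eta$ on $F=\frac n2(\mathcal J-\min\mathcal J)$. Consider the second derivative of $F$ at $\Theta_*$ in a unit direction. Each slice occurs in at most $n$ observed cells, and there are three contributions:

- The squared first derivatives of the scores contribute at most $3s^4n$, because the matrices $\rho(g)/\sqrt n$ are orthonormal.
- The second derivatives of the scores contribute at most $2sn$, because only correct outputs have nonzero residuals.
- The regularizer contributes at most $6\lambda s^2n\le3sn$.

Since $s\le1/2$, the Hessian has norm below $3n<1/\eta$. Near $\Theta_*$ we therefore have $F(\Theta^+)\le F(\Theta)-\frac\eta2\|\nabla F(\Theta)\|^2$.

We finish with the standard capture argument (Absil et al., 2005). Łojasiewicz's inequality for the polynomial $F$ gives $c>0$ and $\alpha\in(0,1)$ with $\|\nabla F\|\ge cF^\alpha$ near $\Theta_*$. In a small ball, the two inequalities and concavity give

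$$
\|\Theta^+-\Theta\|\le C\big(F(\Theta)^{1-\alpha}-F(\Theta^+)^{1-\alpha}\big).
$$

By telescoping, a trajectory that comes close enough to $\Theta_*$ stays in the ball and converges to a critical point, where $F=0$. The trajectory from (2) comes this close at a finite time. By continuity, so do all trajectories that start sufficiently near (2). □

## B PROPAGATION OF BERNOULLI MASKS

By Theorem 4, it remains to prove the two bounds on $L(S)$ in Theorem 7. We treat them together. In regime (a), put $p_0=(1+\varepsilon/2)n^{-1/2}$. In regime (b), put $p_0=\frac12n^{-1/2+\varepsilon}$ with $\varepsilon\le1/25$. Let $p_1=\frac{\varepsilon}{10}n^{-1/2}$.

For large $n$ we have $p_0+5p_1\le p$. We may therefore assume that $S$ contains independent masks $S_0,\dots,S_5$, where $S_0$ has density $p_0$ and the others have density $p_1$. Constants may depend on $\varepsilon$.

Call $v^{-1}w$ the *column* of the pair $vw$. By (4), two distinct potential edges of $K_u$ require a common cell only if one is the left translate of the other by $u$ or $u^{-1}$.

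### B.1 Large trees in the comparison graphs

**Lemma B.1.** *Let $h$ be a sufficiently large multiple of $\lceil\log n\rceil$ in regime (a), and let $h=\lceil1/\varepsilon\rceil$ in regime (b). Uniformly in $u\ne e$, with probability $1-o(1)$ the graph $K_u(S_0)$ contains a tree of height at most $h$ with at least $n^{0.9}$ vertices in each of $V$ and $W$.*

*Proof.* We explore $K_u(S_0)$. Call a vertex $q$ *admissible* if none of $q$, $uq$, $u^{-1}q$ has been discovered in its part. Discover $\lceil\log n\rceil$ roots, each admissible when chosen. Process vertices in breadth-first order, and stop as soon as at least $n^{0.95}$ vertices are discovered.

To process $q$, test the pairs $qq'$ for admissible $q'$ in the other part, one at a time, and discover $q'$ if the edge is present. Finish with $q$ after $N=\lceil n-3n^{0.95}\rceil$ tests or $D$ successes, where $D$ is chosen below. Before the exploration stops, there are always enough admissible vertices.

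Each test examines two cells that have not been examined before. Indeed, every earlier test had a discovered endpoint. The translates $u^{\pm1}q'$ are undiscovered by admissibility. The translates $u^{\pm1}q$ are undiscovered because we never discover two vertices that differ by $u^{\pm1}$.

Until it stops, the exploration is thus a branching process with offspring law $\min\{D,\operatorname{Bin}(N,p_0^2)\}$.

In regime (a), $Np_0^2\to(1+\varepsilon/2)^2$. Choose a constant $D$ so that the offspring mean is at least some $\mu>1$ for large $n$. By the second-moment method, each root has at least $\mu^h/2\ge n$ descendants in generation $h$ with probability bounded below. With high probability this happens for some root, so the exploration stops by generation $h$.

In regime (b), take $D=\lceil n^\varepsilon\rceil$. By Chernoff's bound, with high probability each fully processed vertex has $D$ children. Again the exploration stops by generation $h$.

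One of the trees has $m\ge n^{0.95}/\lceil\log n\rceil$ vertices. Its degrees are at most $D+1$, so each part contains at least $(m-1)/(D+1)\ge n^{0.9}$ of them. □

By Markov's inequality, with high probability there is a set $U_0\subseteq U\setminus\{e\}$ of size at least $n/2$ whose members have such trees $H_u$. Fix $S_0$ and these trees.

### B.2 Attaching prescribed vertices

**Lemma B.2.** *Fix $U'\subseteq U_0$ with $|U'|\ge\sqrt n$. Either let $q_u=u_V$ for all $u$, or let $q_u$ be one fixed vertex of $V\cup W$. Let $S'$ be an independent Bernoulli-$p_1$ mask. With probability $1-e^{-\Omega(n^{0.4})}$, there are $\Omega(n^{-0.1}|U'|)$ elements $u\in U'$ for which $K_u(S')$ has an edge from $q_u$ to $H_u$.*

*Proof.* A *line* is the set of cells with a given row, or with a given output. The potential edge at $q_u$ with column $b$ requires the cells in column $b$ of two lines, $\Lambda$ and $\Lambda_u$:

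| $q_u$ | $\Lambda$ | $\Lambda_u$ |
|---|---|---|
| $u_V$ | row $e$ | row $u$ |
| $v$ | row $v$ | row $u^{-1}v$ |
| $w$ | output $w$ | output $u^{-1}w$ |

In each case the lines $\Lambda$ and $\Lambda_u$, $u\in U'$, are pairwise disjoint.

For each $u$, at least $n^{0.9}$ columns lead from $q_u$ into $H_u$. Expose $S'\cap\Lambda$. With the stated probability, for every $u$ at least $p_1n^{0.9}/2$ of these columns are observed in $\Lambda$. Now expose the lines $\Lambda_u$. The elements $u$ succeed independently, each with probability $\Omega(p_1^2n^{0.9})=\Omega(n^{-0.1})$. Chernoff's bound finishes the proof. □

### B.3 Proof of Theorem 7

Apply Lemma B.2 three times in succession: with $S_1$ to the vertices $u_V$, with $S_2$ to each $v$, and with $S_3$ to each $w$. With high probability, for every pair $(v,w)$ there are $\Omega(n^{0.7})$ elements $u$ for which $u_V$, $v$ and $w$ all have a neighbor in $H_u$ within $K_u(S)$.

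The corresponding triangles $uvw$ lie over distinct cells. Except with probability $e^{-\Omega(n^{0.2})}$, one of them is observed in $S_4$. For that $u$, both $v$ and $w$ are within distance $2h+2$ of $u_V$. By (5) and a union bound,

$$
\operatorname{cost}(vw)\le8h+9\qquad\text{for all }v,w.
$$

Finally, join $v$ to $w$ when $(v,v^{-1}w)\in S_5$. This bipartite graph has independent edges of probability $p_1$. With high probability, all its degrees are $\Omega(\sqrt n)$ and an edge joins the neighborhoods of any two vertices in opposite parts. Its diameter is then at most four.

The translate of this graph by $u$ consists of pairs $vw$ for which $uvw$ is observed. Following a path of length at most four from $u_V$ derives any edge $uq$ at cost at most $4(8h+10)$. Hence $L(S)\le32h+40$. □

## C PROOF OF THE CONVERSE

### C.1 A closed set of edges

For $u\ne e$, let $Z_u$ be the vertex set of the component of $u_V$ in $K_u$. We use two configurations.

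- A *deduction* is an observed triangle $uvw$ with $u\ne e$, with $v,w\in Z_u$, and with $evw$ unobserved.
- A *transfer* is a deduction $uvw$ together with $u'\notin\{e,u\}$ such that $u'vw$ is observed and $Z_{u'}$ contains $v$ or $w$.

Let $\mathcal E_*$ consist of the edges at $e_U$, the edges $uq$ with $q\in Z_u$, and the edges $vw$ that belong to an observed triangle $evw$ or to a deduction.

If there is no transfer, then $\mathcal E_*$ is closed under propagation. To see this, take an observed triangle $u'vw$ with two edges in $\mathcal E_*$. The case $u'=e$ is immediate. Otherwise $Z_{u'}$ contains $v$ or $w$. If $evw$ is observed, then $vw$ is an edge of $K_{u'}$, so $Z_{u'}$ contains both. If $evw$ is unobserved, the triangle is either a deduction or part of a transfer.

In the absence of transfers, every $\mathcal E_t$ is therefore contained in $\mathcal E_*$. Let

$$
N_*=\#\{(u,v,w):u\ne e,\ v,w\in Z_u\}.
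$$

An unobserved triangle with all edges in $\mathcal E_*$ is either counted by $N_*$, or has the form $evw$ with $vw$ in a deduction. By Lemma 3, at most $2N_*$ unobserved cells ever receive a nonzero score. It suffices to show that, with probability $1-\mathcal O(\gamma)$, we have $N_*\le n/2$ and no transfer. We take $\gamma_0$ sufficiently small throughout.

### C.2 Forks

A *fork for $u$* of length $\ell$ is a tree on distinct vertices $q_0=u_V,q_1,\dots,q_\ell$, with edges between $V$ and $W$, of the following form. The parent of $q_i$ is $q_{i-1}$, except for at most one $i$, where it is another earlier vertex. For $\ell\ge1$ there are at most $\ell^2$ parent patterns, and all degrees are at most three. A fork is *present* if it lies in $K_u$. Any two vertices of $Z_u$ lie in a present fork.

Call step $i$ *singular* if either of the following holds:

1. $q_i=u^{\pm1}q_j$ for an earlier vertex $q_j$ of the same part;
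2. a pair formed by $q_i$ and an earlier vertex has the same column as a pair of earlier vertices.

Given the earlier vertices, at most $3i^3$ values of $q_i$ are singular. A fork is *regular* if it has no singular step. In a regular fork, all pairs $vw$ of its vertices have distinct columns, because two different pairs with the same column are disjoint.

If no step before the last is singular, the fork requires $2\ell$ distinct cells. Indeed, suppose the edge from a parent $q$ to $q_i$ were a $u^{\pm1}$-translate of an earlier edge. Then $q$ and its translate would both precede $q_i$, and an earlier step would be singular.

Summing over $u$, the expected number of present forks whose first singular step is their last step is at most

$$
n\sum_{\ell\ge1}\ell^2n^{\ell-1}\cdot3\ell^3p^{2\ell}=\mathcal O(\gamma).
$$

The expected number of present regular forks of length $\ell$ is at most $n\ell^2\gamma^\ell$. The sum of this bound over $\ell>1+\log n$ is $\mathcal O(\gamma)$. Each fork contains at most $\ell^2$ pairs $vw$, and $\sum_{\ell\ge1} n\ell^4\gamma^\ell=\mathcal O(n\gamma)$.

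By Markov's inequality, with probability $1-\mathcal O(\gamma)$, all present forks are regular, all have length at most $1+\log n$, and $N_*\le n/2$.

### C.3 Counting transfers

On this event, a transfer has a witness of the following form:

- a present regular fork $H$ for $u$, of length $1\le\ell\le1+\log n$;
- vertices $v,w$ of $H$ that are not adjacent in $H$, with $uvw$ and $u'vw$ observed;
- a present regular path $H'$ for $u'$, possibly of length zero, that ends at $v$ or $w$.

We bound the expected number of witnesses without conditioning. By regularity, $b_0=v^{-1}w$ is not the column of an edge of $H$. So $H$ and the two triangles require $2\ell+2$ distinct cells. Summing over $u$, $H$, $v$, $w$ and the choice of endpoint gives weight at most

$$
n\cdot\ell^2n^\ell\cdot2\ell^2p^{2\ell+2}=2\ell^4\gamma^{\ell+1}.
$$

Encode $(u',H')$ by the translated path $u'^{-1}H'$. It starts at $e_V$, and its endpoint determines $u'$. Each edge $v'w'$ of this path requires its *own cell* $(v',v'^{-1}w')$ and one other cell in the same column. The columns along the path are distinct. Each step is of one of three types.

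1. Its column is neither $b_0$ nor the column of an edge of $H$. There are at most $n$ choices, and two further cells are required. The weight is at most $\gamma$.
2. Its column is that of an edge of $H$, but its own cell is not required by $H$. There are at most $\ell$ choices, and at least one further cell is required. The weight is at most $\ell p$.
3. Its column is $b_0$, or its own cell is required by $H$. There are at most seven choices. Indeed, a cell of $H$ with row or output $q$ comes from an edge of $H$ at $q$ or at $uq$ in the corresponding part.

Further cells from different steps are distinct, because their columns are. For the same reason there are at most $\ell+1$ steps of the third type. Also $\gamma+\ell p\le\gamma+2\sqrt\gamma\le1/2$, so the runs of steps of the first two types have total weight at most $2$ each.

The sum over paths is thus at most $\sum_{j\le\ell+1}2^{j+1}7^j\le14^{\ell+2}$. The expected number of witnesses is at most

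$$
\sum_{\ell\ge1}2\ell^4\gamma^{\ell+1}14^{\ell+2}=\mathcal O(\gamma^2).
$$

This proves Theorem 8. □

## D PROOF FOR GAUSSIAN INITIALIZATION

Let $t\in\{3,k\}$ be the number of steps, and put $\omega=\eta\sigma=(np)^{-1/2}$. Then $n^{-1/2}\le\omega\le1$. Constants may depend on $\varepsilon$ and $\lambda$.

### D.1 Expansion into words

Divide all slices by $\sigma$, which does not change any argmax. In (1), the regularizer term then has coefficient $\omega\lambda\sigma$ and the last sum has coefficient $\omega\sigma^3$. Dropping both gives the truncated recursion

$$
X^+=X+\omega\sum_{XYZ}Z^\top Y^\top. \tag{D.1}
$$

Since $d\ge n$, with high probability all rescaled initial slices have operator norm at most $3$. Each update has $\mathcal O(n^2)$ terms of degree at most five, and $|\frac1d\operatorname{Tr}X|\le\|X\|$. Induction over the bounded number of steps shows that the true rescaled scores differ from the scores $\widehat T$ of (D.1) by at most $\sigma n^{\mathcal O(1)}$. Choose $C$ so that this is at most $n^{-2k}$.

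A *replacement* substitutes $Z^\top Y^\top$ for a letter $X$, or $YZ$ for $X^\top$, where $XYZ$ is a rotation of the word of a cell. An *expansion* of $A_aB_bC_c$ consists of $t$ rounds, in each of which every letter is either kept or replaced. It is *observed* if all the cells it uses lie in $S$. Let $|\pi|$ be the number of replacements in an expansion $\pi$, and let $\mathsf w_\pi$ be its final word. Unrolling (D.1) gives

$$
\widehat T_{abc}=\sum_{\pi\text{ observed}}\omega^{|\pi|}\,\tau_d(\mathsf w_\pi),
$$

where $\tau_d$ is the normalized trace evaluated at the rescaled initialization.

Let $\tau(\mathsf w)$ count the noncrossing pairings of $\mathsf w$ that match each letter with its transpose. It is a nonnegative integer. It is positive exactly when $\mathsf w$ is freely trivial, with transposes read as inverses. For words of bounded length and fixed $r$,

$$
\|\tau_d(\mathsf w)-\tau(\mathsf w)\|_{L^r}=\mathcal O(1/d). \tag{D.2}
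$$

Indeed, the Wick expansion for real Gaussian matrices gives $\mathbb E\tau_d(\mathsf w)=\tau(\mathsf w)+\mathcal O(1/d)$ (see Redelmeier, 2014). As a function of standard Gaussian entries, $\tau_d(\mathsf w)$ has gradient norm at most $\frac{|\mathsf w|}d\max_{X\in\mathsf w}\|X\|^{|\mathsf w|-1}$, and the operator norms have bounded moments. Now apply the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^r}\le C_r\|\nabla f\|_{L^r}$ (Pisier, 1986).

Define

$$
T^\infty_{abc}=\sum_{\pi\text{ observed}}\omega^{|\pi|}\tau(\mathsf w_\pi).
$$

Evaluate words in $G$ by $A_a\mapsto a$, $B_b\mapsto b$, $C_c\mapsto c^{-1}$, sending transposes to inverses. Replacements preserve the value, and freely trivial words have value $e$. Therefore

$$
T^\infty_{abc}=0\qquad(c\ne ab). \tag{D.3}
$$

### D.2 The finite-width error

**Lemma D.1.** *For each fixed even $r$ and every triple, $\mathbb E(\widehat T_{abc}-T^\infty_{abc})^r=\mathcal O_r(d^{-r})$. The expectation is over both the mask and the initialization.*

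*Proof.* Expand the power as a sum over $r$-tuples of expansions, using arbitrary cells of the table. A tuple with $m$ replacements in total and set of used cells $R$ contributes

$$
\omega^mp^{|R|}\;\mathbb E\prod_{i=1}^r\big(\tau_d(\mathsf w_i)-\tau(\mathsf w_i)\big).
$$

The expectation is $\mathcal O(d^{-r})$ by (D.2) and Hölder's inequality. It vanishes unless every slice occurs an even number of times in the $r$ words together, as one sees by changing the sign of that slice.

Split $R$ into the cells $R_1$ used an odd number of times and the remaining cells $R_2$. Then $m\ge|R_1|+2|R_2|$. We regard row, column and output labels as distinct. Each replacement changes the parity of the three labels of its cell. Since $r$ is even, a nonzero contribution requires every label to occur an even number of times in $R_1$.

Each pair $(R_1,R_2)$ arises from $\mathcal O(1)$ tuples. We claim that there are $\mathcal O(n^{|R_1|/2+|R_2|})$ possible pairs of given sizes.

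Pair up the occurrences of each label in $R_1$. This makes $R_1$ the vertex set of a cubic multigraph, with edges properly colored by the three kinds of label. There are $\mathcal O(1)$ possible colored graphs. In a component with $j$ vertices, $j/2+1$ edges lie outside a spanning tree. Their labels determine the component by repeatedly removing a leaf, because two labels of a cell determine the third.

Every edge lies on a two-colored cycle, so any prescribed edge can be left out of the spanning tree. Given one label, the component therefore has at most $n^{j/2}$ realizations. Given one label, a cell of $R_2$ has at most $n$ realizations.

Every used cell is joined to one of $a,b,c$ by a chain of used cells that share labels. We can thus order the components and the cells of $R_2$ so that each shares a label with the initial word or with an earlier piece. This proves the claim.

The moment is consequently at most

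$$
\mathcal O(d^{-r})\sum_{j_1,j_2=\mathcal O(1)}(\sqrt n\,p\,\omega)^{j_1}(np\,\omega^2)^{j_2}.
$$

Since $\sqrt n\,p\,\omega=\sqrt p\le1$ and $np\,\omega^2=1$, this is $\mathcal O(d^{-r})$. □

Take $r>3/\varepsilon$. Markov's inequality and a union bound give, with high probability,

$$
\max_{a,b,c}|\widehat T_{abc}-T^\infty_{abc}|\le n^\varepsilon/d. \tag{D.4}
$$

### D.3 The correct score

A walk in the tripartite graph spells a word by (3), with transposes for reversed edges. The boundary of any triangle $uvw$ over $(a,b)$ spells $A_aB_bC_{ab}$. Rerouting an edge along the other two sides of an observed triangle is an observed replacement.

**Part 2.** By Theorem 7, $L(S)\le k$ with high probability. Reversing a derivation reroutes each edge of $uvw$ into the seed tree, using at most $k$ rounds and $k$ replacements. A closed walk in a tree spells a freely trivial word. All terms of $T^\infty$ are nonnegative, so

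$$
T^\infty_{a,b,ab}\ge\omega^{3k}\ge n^{-3k/2}.
$$

The total error is at most $n^{\varepsilon-2k}+n^{-2k}$, which is of smaller order. Together with (D.3), this proves part 2.

**Part 1.** Suppose $u',v',w'$ are such that the seven triangles in the following table are observed. Starting from the walk $u\,v\,w\,u$, reroute as shown.

| Round | Triangles used | Resulting walk |
|---|---|---|
| 1 | $uvw',\ u'vw,\ uv'w$ | $u\,w'\,v\,u'\,w\,v'\,u$ |
| 2 | $u'vw',\ u'v'w,\ uv'w'$ | $u\,w'\,u'\,v\,u'\,v'\,w\,v'\,w'\,u$ |
| 3 | $u'v'w'$ | $u\,w'\,u'\,v\,u'\,w'\,v'\,w\,v'\,w'\,u$ |

The last walk reduces to a point by deleting backtracks. Different triples $(u',v',w')$ give different expansions, because the cells of the first round determine them.

To count these triples, let $S$ contain seven independent Bernoulli-$(p/7)$ masks, one for each triangle in the table. Choose $w'$, then $v'$, then $u'$. These choices impose one, two and four new triangle conditions, respectively. Varying one vertex of a triangle gives distinct cells. The numbers of choices therefore have laws $\operatorname{Bin}(n,(p/7)^j)$ for $j=1,2,4$, with means $\Omega(n^{3/7})$.

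By Chernoff's bound and a union bound, with high probability every cell has $\Omega(n^3p^7)$ such triples. Hence

$$
T^\infty_{a,b,ab}=\Omega(n^3p^7\omega^7)=\Omega(n^{-1/2}p^{7/2})=\Omega(n^{-1+7\varepsilon/2}).
$$

By (D.4), the total error is at most $n^{-1+\varepsilon}+n^{-2k}$, which is again of smaller order. Together with (D.3), this proves part 1 and completes the proof of Theorem 9. □
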